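\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amssymb,booktabs,array}
\newsiamremark{example}{Example}
\newsiamremark{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\DeclareMathOperator{\Sz}{Sz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\headers{Anchor Selection from Function Values}{}
\title{On Anchor Selection from Function Values in Hilbert Space}
\author{Claude}
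\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HalpernSGD selects the minimizer $P_S(u)$ nearest to an anchor $u$, and in
$\R^d$ it can be driven by noisy function values. We study how much of this
survives for smooth convex objectives on an infinite-dimensional separable
Hilbert space. If $\dist(u,S)\le R$, the largest worst-case probability with
which a randomized method using only function values achieves
$\limsup_n\norm{X_n-P_S(u)}\le\delta$ is exactly
$1/\lceil R^2/(4\delta^2)\rceil$. For objectives with a unique minimizer in a
given bounded closed convex set, the optimal probability is the reciprocal of
a Szlenk-type index of that set, for all $\delta>0$ outside a discrete set.
Selection among several minimizers can be much harder. Suppose that
$P_S(u)-u$ has norm at most $R$ and lies within $\tau$ of a given
$d$-dimensional subspace, with $0<2\tau\le\delta\le R$. A unique minimizer can
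then be located to accuracy $\delta$ almost surely, whereas without uniqueness
the optimal probability has order $(\delta/R)^{\min\{2,(d+1)/2\}}$, however
small $\tau$ is. The impossibility results hold for exact values, and the
matching methods tolerate centered noise of bounded variance.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f$ be a convex function with Lipschitz gradient on a real separable
Hilbert space $\HH$, and assume that its set $S$ of minimizers is nonempty.
For an anchor $u\in\HH$, Colao and Foglia~\cite{colao2026} analyze the
stochastic Halpern iteration~\cite{halpern1967}
\begin{equation}\label{eq:halpern}
  X_{n+1}=\alpha_nu+(1-\alpha_n)(X_n-\varepsilon_nG_n),
\end{equation}
in which $G_n$ estimates $\nabla f(X_n)$. For suitable coefficients, and under
a summability condition on the scaled bias and variance of $G_n$, they prove
that $X_n\to x^*:=P_S(u)$ strongly and almost surely. The theorem holds in
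every dimension, but its applications to finite-difference estimators are
stated in $\R^d$. We ask how far those applications can be extended when
$\dim\HH=\infty$. We allow every randomized adaptive method that evaluates
$f$, with no limit on the total number of evaluations.

Call a run \emph{$\delta$-accurate} if $\limsup_n\norm{X_n-x^*}\le\delta$. On
the class $\norm{x^*-u}\le R$, the best worst-case probability of a
$\delta$-accurate run is exactly
\[
  \frac1{\lceil R^2/(4\delta^2)\rceil}
\]
(Theorem~\ref{thm:ball}). Thus asymptotic error $R/2$ can be guaranteed, any
smaller error can be guaranteed with probability at most $1/2$, and strong
convergence cannot be guaranteed with any positive probability. The integer
in this formula is a Szlenk-type index of the ball. When the minimizer is
unique, the same index gives the optimal probability for every bounded closed
convex set of candidate solutions, except possibly at the jumps of the index
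(Theorem~\ref{thm:szlenk}).

Anchor selection meets a second obstruction, which this index does not
detect. Suppose in addition that $x^*-u$ lies within $\tau$ of a known
$d$-dimensional subspace. For $\tau=0$, finite-difference HalpernSGD converges
almost surely. For $0<2\tau\le\delta\le R$, a unique minimizer can still be
located to accuracy $\delta$ almost surely. Without uniqueness, the optimal
probability has order
\[
  \delta/R\quad(d=1),\qquad
  (\delta/R)^{3/2}\quad(d=2),\qquad
  (\delta/R)^2\quad(d\ge3),
\]
uniformly in $\tau$ (Theorem~\ref{thm:thin}). Up to a constant, an arbitrarily
thin neighborhood of a three-dimensional ball is therefore as hard as the
whole Hilbert ball.

The impossibility proofs combine Baire's theorem with a Gaussian perturbation
that masks exact function values. Earlier work, and the ideas borrowed from
it, are discussed in Section~\ref{sec:comparison}.

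\section{Preliminaries}\label{sec:prelim}

From now on $\dim\HH=\infty$. We fix an orthonormal basis $(e_k)_{k\ge1}$ and
let $P_k$ be the orthogonal projection onto
$E_k:=\operatorname{span}\{e_1,\dots,e_k\}$, with $P_0=0$. The closed ball
with center $c$ and radius $r$ is $\BB(c,r)$, and $\BB_r:=\BB(0,r)$. After a
translation and a rescaling of the values, we may take $u=0$ and Lipschitz
constant one. Let $\cC$ be the class of convex Fr\'echet differentiable
functions on $\HH$ with $1$-Lipschitz gradient and $S\ne\emptyset$. For
$K\subset\HH$, set
\[
  \cC(K):=\{f\in\cC:x^*\in K\},\qquad
  \cC_1(K):=\{f\in\cC(K):S=\{x^*\}\}.
\]
The set $K$ is prior information about $x^*$; it constrains neither the
problem nor the queries.

A \emph{method} consists of a random seed $\omega$ and jointly measurable
rules that produce queries $Z_n\in\HH$ and outputs $X_n\in\HH$:
\[
  Z_n=Z_n(\omega,Y_1,\dots,Y_{n-1}),\qquad
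  Y_n=f(Z_n),\qquad
  X_n=X_n(\omega,Y_1,\dots,Y_n).
\]
A scheme that makes finitely many queries per stage fits this form by
repeating its latest output, and we index such schemes by stages. For
$\delta>0$, define
\[
  \pp(K,\delta):=\sup_{\text{methods}}\ \inf_{f\in\cC(K)}
  \PP\Bigl(\limsup_{n\to\infty}\norm{X_n-x^*}\le\delta\Bigr).
\]
Define $\pp_1(K,\delta)$ in the same way with $\cC_1(K)$, so that
$\pp\le\pp_1$. The methods constructed below work equally well when
$Y_n=f(Z_n)+\xi_n$, where, given the seed and the past, $\xi_n$ is centered
with variance at most some $\sigma^2<\infty$. All results therefore remain
true if the infimum also ranges over such noise.

Let $K$ be nonempty, bounded, closed, and convex, and let $r>0$. Put $D_0:=K$
and
\begin{equation}\label{eq:derivation}
  D_{j+1}:=\bigl\{x\in K:\ x_m\wto x\text{ and }
  \liminf_m\norm{x_m-x}>r\text{ for some }(x_m)\subset D_j\bigr\}.
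\end{equation}
These sets decrease with $j$. The number
\[
  \Sz(K,r):=\min\{j\ge1:D_j=\emptyset\}
\]
is a variant of the index of Szlenk~\cite{szlenk1968}.

\begin{example}\label{ex:balls}
Let $1\le q\le2$, $\norm{x}_q^q:=\sum_k|\inner{x}{e_k}|^q$, and
$K=\{x:\norm{x}_q\le R\}$. If $x_m\wto x$ in $K$, the Brezis--Lieb
lemma~\cite{brezis1983} gives
\[
  \norm{x_m}_q^q=\norm{x}_q^q+\norm{x_m-x}_q^q+o(1)
  \ge\norm{x}_q^q+\norm{x_m-x}^q+o(1).
\]
Equality holds asymptotically for $x_m=x+r'e_m$. By induction,
$D_j=\{x:\norm{x}_q^q<R^q-jr^q\}$ for $j\ge1$, and hence
$\Sz(K,r)=\lceil(R/r)^q\rceil$.
\end{example}

The index increases with $K$, so the case $q=2$ shows that it is always
finite. It is also nonincreasing in $r$, and thus has finitely many jumps in
each interval $[r_0,\infty)$ with $r_0>0$.

\section{Derivative-free approximation}\label{sec:methods}

Our methods guess one of finitely many regions for $x^*$ and then run a
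procedure that succeeds if the guess is right. This section supplies the
procedures.

\begin{lemma}\label{lem:minimizing}
Let $F\subset\HH$ be nonempty. For every $f\in\cC$, exact or noisy function
values yield points $z_n(\lambda)\in F$ which, almost surely and for every
$\lambda\ge0$, form a minimizing sequence of
$f+\frac\lambda2\norm{\cdot}^2$ on $F$.
\end{lemma}

\begin{proof}
Let $(a_i)$ be dense in $F$. At stage $n$, estimate each of
$f(a_1),\dots,f(a_n)$ by the mean of $n^5$ observations. By Chebyshev's
inequality, some error exceeds $1/n$ with probability at most $\sigma^2/n^2$.
By Borel--Cantelli, this happens only finitely often. Let $z_n(\lambda)$
minimize the estimated penalized objective over $a_1,\dots,a_n$. The claim
follows from the continuity of $f$.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $0\le a<b$. There is a method such that
\[
  \limsup_{n\to\infty}\norm{X_n-x^*}\le\tfrac12\sqrt{b^2-a^2}
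  \qquad\text{a.s.}
\]
for every $f\in\cC$ with $a<\norm{x^*}\le b$. If $a=0$, the case $x^*=0$ is
included.
\end{lemma}

\begin{proof}
Let $z_j$ minimize $f+\norm{\cdot}^2/(2j)$. It is classical that $f(z_j)$ is
nonincreasing and that $z_j\to x^*$ strongly~\cite{bauschke2011}. Since
$\nabla f(z_i)=-z_i/i$, convexity gives $\inner{z_i}{z_j-z_i}\ge0$ for $i<j$.
Equivalently,
\begin{equation}\label{eq:holder}
  \norm{z_j-z_i}^2\le\norm{z_j}^2-\norm{z_i}^2,\qquad i<j.
\end{equation}
If $x^*\ne0$, then $z_i\ne x^*$, because $\nabla f(x^*)=0$. Letting
$j\to\infty$ in \eqref{eq:holder} gives $\norm{z_i}<\norm{x^*}$, so
$a<\norm{z_j}<b$ for large $j$. If $x^*=0$, then every $z_j$ is zero.

Apply Lemma~\ref{lem:minimizing} with $F=\HH$ and set $z_{j,n}:=z_n(1/j)$.
By strong convexity, almost surely $z_{j,n}\to z_j$ for every $j$. Let $J_n$
be the largest $J\le n$ such that
\[
  \norm{z_{i,n}-z_{j,n}}^2
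  \le\bigl|\norm{z_{i,n}}^2-\norm{z_{j,n}}^2\bigr|+1/J
  \qquad\text{for all }i,j\le J.
\]
Then $J_n\to\infty$ by \eqref{eq:holder}. Output the center $X_n$ of the
smallest ball containing
\[
  \{z_{j,n}:j\le J_n,\ a\le\norm{z_{j,n}}\le b\},
\]
or $X_n=0$ if this set is empty. By Lemma~\ref{lem:radius}, the squared radius
of that ball is at most $(b^2-a^2)/4+1/(2J_n)$. For each sufficiently large
fixed $j$, the set contains $z_{j,n}$ for all large $n$. Hence
$\limsup_n\norm{X_n-z_j}\le\frac12\sqrt{b^2-a^2}$, and we let $j\to\infty$.
\end{proof}

The next lemma halves the asymptotic error of a weakly convergent sequence.

\begin{lemma}\label{lem:halving}
For each $r>0$ there is a Borel map $\Phi\colon\HH\to\HH$ such that
$x_n\wto x$ and $\limsup_n\norm{x_n-x}\le r$ imply
$\limsup_n\norm{\Phi(x_n)-x}\le r/2$.
\end{lemma}

\begin{proof}
If $\norm z\le r$, put $k=0$ and $w=z$. Otherwise let $k\ge1$ be least with
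$\norm{z-P_kz}\le r$, and put $w:=\theta\inner{z}{e_k}e_k+z-P_kz$, where
$\theta\in[0,1)$ is chosen so that $\norm w=r$. Define $\Phi(z):=z-w/2$.

Let $v:=z-P_lz$. If $l\ge k$, then $\inner vw=\norm v^2$. If $l<k$, then
$\inner vw\ge\norm w^2=r^2$, since $\theta\ge\theta^2$. In both cases,
\[
  \norm{\Phi(z)-P_lz}^2=\norm v^2-\inner vw+\tfrac14\norm w^2
  \le\tfrac14r^2+\max\{\norm{z-P_lz}^2-r^2,0\}.
\]
Take $z=x_n$. For fixed $l$, we have $P_lx_n\to P_lx$ and
$\limsup_n\norm{x_n-P_lx_n}\le r+\norm{x-P_lx}$. Let first $n\to\infty$ and
then $l\to\infty$.
\end{proof}

\section{Hard instances and a locking lemma}\label{sec:locking}

Put $\widehat\HH:=\R\oplus\HH$ and $\hat z:=(1,z)$. Let $\cB$ be the set of
Hilbert--Schmidt operators $B\colon\widehat\HH\to\HH$ with $\hs B<1/2$, with
the norm topology, and let $\cA\subset\cB$ consist of the injective ones.

The set $\cA$ is dense in $\cB$: to a finite-rank operator, add a small
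injective operator whose range is orthogonal to that of the first. It is also
a $G_\delta$ set. Indeed, $A$ is injective exactly when $A^*$ has dense range,
and for fixed $v$ and $k$ the existence of $w$ with $\norm{A^*w-v}<1/k$ is an
open condition. Thus $\cA$ is completely metrizable.

Let $\gamma$ be a centered Gaussian measure with injective covariance
$\Sigma$ on the Hilbert space of self-adjoint Hilbert--Schmidt operators on
$\HH$. The open ball $\cW:=\{W:\hs W<1/2\}$ has positive measure. For the rest
of this section, fix a method and a convex function $g\ge0$ with
$\frac12$-Lipschitz gradient. For $B\in\cB$ and $W\in\cW$, define
\begin{equation}\label{eq:instance}
  f_{B,W}(z):=g(z)+\tfrac12\inner{(I+W)B\hat z}{B\hat z}.
\end{equation}
This function is nonnegative and convex, and its gradient is
$\frac78$-Lipschitz. Its zero set is $\{z:g(z)=0,\ B\hat z=0\}$, which does
not depend on $W$. We write $\PP_B$ for the law of the run on $f_{B,W}$ when
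$W$ is drawn from $\gamma(\,\cdot\mid\cW)$, independently of the seed. The run
is defined whether or not $f_{B,W}$ has a minimizer.

A measurable rule may react discontinuously to an exact value. The random
operator $W$ restores continuity, in the following sense.

\begin{lemma}\label{lem:continuity}
Let $B\in\cA$, and let $B_m\in\cB$ converge to $B$ pointwise. Then
$\PP_{B_m}(X_n\in F)\to\PP_B(X_n\in F)$ for every $n$ and every Borel set
$F\subset\HH$.
\end{lemma}

\begin{proof}
The known term $g(Z_i)$ can be absorbed into the rules, so we take $g=0$. Each
answer is then a linear function of $\hat Z_i\otimes\hat Z_i$. We may assume
that these tensors are linearly independent for every seed and every sequence
of answers. Indeed, if the next tensor is a combination of those already
queried, its answer can be computed by the same combination. The query can
then be spent on the first $e_k$ outside the span of the previous queries.
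This measurable modification preserves the outputs.

Fix the seed and $n$. A vector $y\in\R^n$ of potential answers determines
queries $z_1,\dots,z_n$, with $z_i$ depending only on $y_1,\dots,y_{i-1}$. For
$B'\in\cB$, put
\[
  H_i:=\tfrac12B'\hat z_i\otimes B'\hat z_i,\qquad
  v_i:=y_i-\tr H_i,\qquad
  \Gamma_{ij}:=\inner{\Sigma H_i}{H_j}.
\]
The $i$th answer equals $y_i$ exactly when $\inner W{H_i}=v_i$. For fixed
linearly independent $H_i$ and $W\sim\gamma$, the vector $(\inner W{H_i})_i$
has the $N(0,\Gamma)$ density $\varphi_\Gamma$. Given that this vector equals
$v$, the conditional law of $W$ is the image of $\gamma$ under
\[
  \Theta(W):=W+\sum_{i,j}(\Gamma^{-1})_{ij}
  \bigl(v_j-\inner W{H_j}\bigr)\Sigma H_i.
\]
Both formulas result from conditioning on one answer at a time. In the
adaptive run, $H_i$ is fixed once the preceding answers are given. By
induction on $i$, the same formulas therefore hold on the set of $y$ for which
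$H_1,\dots,H_n$ are linearly independent. Define
$\pi_{B'}(y):=\varphi_\Gamma(v)\,\gamma(\Theta^{-1}\cW)$ on that set, and
$\pi_{B'}(y):=0$ elsewhere. For Borel $E\subset\R^n$, the run with operator
$B'$ satisfies
\begin{equation}\label{eq:density}
  \gamma\bigl((Y_1,\dots,Y_n)\in E,\ W\in\cW\bigr)
  \ge\int_E\pi_{B'}(y)\,dy.
\end{equation}

Since $B$ is injective and $B^*$ has dense range, the map $T\mapsto BTB^*$ is
injective. For $B'=B$ the $H_i$ are thus independent for every $y$, and
\eqref{eq:density} is an equality. For fixed $y$, the quantities $H_i$, $v$,
$\Gamma$, and $\Theta(W)$ associated with $B_m$ converge to those associated
with $B$. Since $\cW$ is open, Fatou's lemma gives
$\liminf_m\pi_{B_m}(y)\ge\pi_B(y)$. Apply Fatou's lemma again, in $y$ and in
the seed, and divide by $\gamma(\cW)$. This yields
$\liminf_m\PP_{B_m}(X_n\in F)\ge\PP_B(X_n\in F)$. The same inequality for the
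complement of $F$ proves the claim.
\end{proof}

A \emph{family} is a nonempty completely metrizable space $\cT$ with
continuous maps $x_1,\dots,x_k\colon\cT\to\HH$ whose values are affinely
independent at every $t$. Let $M(t)$ be their affine hull, and let $\Pi_t$ be
the orthogonal projection of $\widehat\HH$ onto
$\{\hat x_1(t),\dots,\hat x_k(t)\}^\perp$. The map $t\mapsto\Pi_t$ is norm
continuous. For $A\in\cA$,
\begin{equation}\label{eq:zeros}
  \{f_{A\Pi_t,W}=0\}=M(t)\cap\{g=0\}.
\end{equation}
The family is \emph{flexible} if every neighborhood of every $t\in\cT$
contains a sequence $(t_m)$ such that, for some $\rho>0$,
\begin{equation}\label{eq:flexible}
  h_{i,m}:=x_i(t_m)-x_i(t)\wto0,\qquad
  \inner{h_{i,m}}{h_{j,m}}\to\rho^2\mathbf 1_{\{i=j\}}.
\end{equation}
Nonempty open subsets of flexible families are flexible. An open set
$O\subset\cB$ is \emph{compatible} with $t$ if some operator in $O$
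annihilates $\hat x_1(t),\dots,\hat x_k(t)$.

\begin{lemma}\label{lem:locking}
Let $\cT$ be flexible, $c\in\HH$, and $\delta,\eta,p>0$. Assume that, for all
$(A,t,W)\in\cA\times\cT\times\cW$, the function $f_{A\Pi_t,W}$ belongs to
$\cC(\BB(c,\eta))$ and the method is $\delta$-accurate on it with probability
greater than $p$. Let $O\subset\cB$ be open and compatible with some element
of $\cT$. Then there is an open set $O'\subset O$, also compatible with some
element of $\cT$, such that
\begin{equation}\label{eq:locked}
  \liminf_{n\to\infty}\PP_B\bigl(X_n\in\BB(c,\delta+2\eta)\bigr)\ge p
  \qquad\text{for all }B\in O'\cap\cA.
\end{equation}
\end{lemma}

\begin{proof}
Put $F:=\BB(c,\delta+2\eta)$ and
$V:=\{(A,t)\in\cA\times\cT:A\Pi_t\in O\}$. The set $V$ is open, and it is
nonempty by compatibility and the density of $\cA$. A $\delta$-accurate run
eventually stays in $F$. Hence $V$ is the union over $l$ of the sets
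\[
  V_l:=\{(A,t)\in V:\PP_{A\Pi_t}(X_n\in F)\ge p\text{ for all }n\ge l\}.
\]
By Baire's theorem, some $V_l$ is dense in an open box
\[
  \{A\in\cA:\hs{A-A_0}<4\kappa\}\times\cV\subset V
\]
around a point $(A_0,t_0)\in V$. Shrink the box so that
$\hs{A_0}+4\kappa<1/2$ and $\norm{\Pi_t-\Pi_{t_0}}<\kappa$ on $\cV$. Choose
$t_m\in\cV$ and $\rho$ as in \eqref{eq:flexible} for $t=t_0$. Write
$x_i=x_i(t_0)$ and identify $h_{i,m}$ with $(0,h_{i,m})$. Define
\[
  O':=\Bigl\{B\in O:\ \hs{B-A_0\Pi_{t_0}}<\kappa,\quad
  \sum_i\norm{B\hat x_i}<\kappa\rho\Bigr\}.
\]
This open set contains $A_0\Pi_{t_0}$, so it is compatible with $t_0$.

Let $B\in O'\cap\cA$. We cancel the residuals $B\hat x_i$ by using the weakly
vanishing directions $h_{i,m}$:
\[
  B_mv:=Bv-\rho^{-2}\sum_i\inner v{h_{i,m}}B\hat x_i.
\]
Then $B_m\to B$ pointwise, and $\hs{B_m-B}<\kappa$ for large $m$. By
\eqref{eq:flexible} and the compactness of $B$, we have
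$B_m(\hat x_j+h_{j,m})\to0$ for each $j$. The Gram matrices of the vectors
$\hat x_j+h_{j,m}$ converge to a positive definite matrix. Therefore
$\hs{B_m(I-\Pi_{t_m})}\to0$, and $B_m\Pi_{t_m}\to B$ pointwise.

Set $A_m':=B_m\Pi_{t_m}+A_0(I-\Pi_{t_m})$. Then $A_m'\Pi_{t_m}=B_m\Pi_{t_m}$
and, for large $m$,
\[
\begin{aligned}
  \hs{A_m'-A_0}&=\hs{(B_m-A_0\Pi_{t_m})\Pi_{t_m}}\\
  &\le\hs{B_m-B}+\hs{B-A_0\Pi_{t_0}}+\hs{A_0(\Pi_{t_0}-\Pi_{t_m})}<3\kappa.
\end{aligned}
\]
Since $\cA$ is dense in $\cB$ and $V_l$ is dense in the box, there are
$(A_m,s_m)\in V_l$ with $\hs{A_m\Pi_{s_m}-A_m'\Pi_{t_m}}\to0$. Thus
$A_m\Pi_{s_m}\to B$ pointwise, and Lemma~\ref{lem:continuity} gives
$\PP_B(X_n\in F)\ge p$ for every $n\ge l$.
\end{proof}

\begin{corollary}\label{cor:counting}
Suppose that Lemma~\ref{lem:locking} is applied $N$ times with the same
method, $g$, and $p$, each time to the open set produced by the preceding
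application. If the $N$ balls in \eqref{eq:locked} are pairwise disjoint, then
$p\le1/N$.
\end{corollary}

\begin{proof}
The last open set is nonempty, so it contains some $B\in\cA$. Add the $N$
inequalities \eqref{eq:locked} for this $B$.
\end{proof}

\section{Exact success probabilities}\label{sec:exact}

We begin with objectives that have a unique minimizer.

\begin{theorem}\label{thm:szlenk}
Let $K\subset\HH$ be nonempty, bounded, closed, and convex, and let
$\delta>0$. Then
\[
  \frac1{\Sz(K,2\delta)}\le\pp_1(K,\delta)\le\frac1{\Sz(K,r)}
  \qquad\text{for every }r>2\delta.
\]
In particular, $\pp_1(K,\delta)=1/\Sz(K,2\delta)$ whenever $\Sz(K,\cdot)$ is
right-continuous at $2\delta$. The upper bound already holds for the quadratic
functions in $\cC_1(K)$ with minimum value zero.
\end{theorem}

\begin{proof}
\emph{A method.} Let $N=\Sz(K,2\delta)$. Form the sets $D_j$ with $r=2\delta$,
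and let $F_j$ be the weak closure of $D_j$. Then
$K=F_0\supset\dots\supset F_N=\emptyset$. Choose $J$ uniformly from
$\{0,\dots,N-1\}$. Use Lemma~\ref{lem:minimizing} to produce a minimizing
sequence $(z_n)$ of $f$ on $F_J$, and output $\Phi(z_n)$, with $\Phi$ from
Lemma~\ref{lem:halving} for $r=2\delta$.

With probability $1/N$, we have $x^*\in F_J\setminus F_{J+1}$. On this event,
weak lower semicontinuity and uniqueness give $z_n\wto x^*$ almost surely.
Suppose that $\norm{z_n-x^*}>r'>2\delta$ along a subsequence. The set
$\{z:\norm{z-x^*}>r'\}$ is weakly open, and the weak topology of $K$ is
metrizable. We can therefore replace these $z_n$ by points of $D_J$ in the
same open set that still converge weakly to $x^*$. This gives
$x^*\in D_{J+1}$, a contradiction. Hence $\limsup_n\norm{z_n-x^*}\le2\delta$,
and the run is $\delta$-accurate.

\smallskip\noindent
\emph{Impossibility.} Let $r>2\delta$ and $N=\Sz(K,r)$, and now form the $D_j$
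with this $r$. We may assume $N\ge2$. Suppose that a method is
$\delta$-accurate with probability greater than $p$ on each quadratic in the
statement. Take $g=0$, and choose $\theta\in(0,1)$ and $\eta>0$ with
$(1-\theta)r>2\delta+4\eta$.

Since $D_1\ne\emptyset$, there are $v_m,v\in K$ such that $v_m\wto v$ and
$\norm{v_m-v}$ has a positive limit. Give
$\Lambda:=\{s\in\ell^1:s\ge0,\ \sum_ms_m<1\}$ the $\ell^1$ topology, and give
each $D_j$ the discrete topology. For $1\le j\le N$, let
$\cT_j:=D_{N-j}\times\Lambda$, with the single map
\[
  x(a,s):=(1-\theta)a+\theta\Bigl(v+\sum_ms_m(v_m-v)\Bigr)\in K.
\]
Each $\cT_j$ is a family. It is flexible, as one sees by increasing the $m$th
coordinate of $s$ by a small fixed amount. By \eqref{eq:zeros}, the quadratic
$f_{A\Pi_t,W}$ has the unique minimizer $x(t)$.

Start with $O_0=\cB$ and any $t_1\in\cT_1$. Suppose that $O_{j-1}$ is
compatible with $t_j\in\cT_j$, and put $c_j:=x(t_j)$. Apply
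Lemma~\ref{lem:locking} with center $c_j$ to $O_{j-1}$ and the family
$\{t\in\cT_j:\norm{x(t)-c_j}<\eta\}$. We obtain $O_j\subset O_{j-1}$, a point
$t=(a,s)\in\cT_j$, and $B\in O_j$ with $B\hat x(t)=0$.

If $j<N$, choose $a_m\in D_{N-j-1}$ with $a_m\wto a$ and
$\liminf_m\norm{a_m-a}>r$, and put $t^m:=(a_m,s)\in\cT_{j+1}$. Then
$x(t^m)\wto x(t)$, so compactness of $B$ gives
\[
  \hs{B-B\Pi_{t^m}}\le\norm{B\hat x(t^m)}\to0.
\]
Thus $O_j$ is compatible with $t^m$ for large $m$. Moreover, for $i\le j$,
\[
  \norm{x(t^m)-c_i}^2=(1-\theta)^2\norm{a_m-a}^2+\norm{x(t)-c_i}^2+o(1).
\]
Taking $t_{j+1}=t^m$ with $m$ large therefore ensures
$\norm{c_{j+1}-c_i}>2\delta+4\eta$ for all $i\le j$. The $N$ balls
$\BB(c_j,\delta+2\eta)$ are disjoint, and Corollary~\ref{cor:counting} gives
$p\le1/N$.
\end{proof}

For the $\ell^q$ balls of Example~\ref{ex:balls} the index is
right-continuous, so $\pp_1=1/\lceil(R/(2\delta))^q\rceil$ for every
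$\delta>0$. For the Hilbert ball centered at the anchor, uniqueness can be
dropped at no cost.

\begin{theorem}\label{thm:ball}
For all $R,\delta>0$,
\[
  \pp(\BB_R,\delta)=\pp_1(\BB_R,\delta)
  =\frac1{\lceil R^2/(4\delta^2)\rceil}.
\]
\end{theorem}

\begin{proof}
Let $N=\lceil R^2/(4\delta^2)\rceil$. Theorem~\ref{thm:szlenk} and
Example~\ref{ex:balls} give $\pp\le\pp_1=1/N$. Conversely, choose $J$
uniformly from $\{1,\dots,N\}$ and apply Lemma~\ref{lem:shell} with
$a^2=(J-1)R^2/N$ and $b^2=JR^2/N$. One value of $J$ meets the hypothesis of
that lemma, and it gives asymptotic error at most $R/(2\sqrt N)\le\delta$.
\end{proof}

\begin{remark}
The upper bound in Theorem~\ref{thm:szlenk} cannot be proved by fixing one
hard distribution of objectives in advance. The law of a random unique
minimizer is tight, so it gives mass at least $1-\epsilon$ to some compact
convex set. That set has index one, and the corresponding method succeeds with
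average probability at least $1-\epsilon$. The hard instance must depend on
the method.
\end{remark}

\section{Selection near a finite-dimensional subspace}\label{sec:thin}

Without uniqueness, the selected point can also move because the solution set
shrinks. Call $w_1,\dots,w_N\in\HH$ a \emph{projection chain} if
\[
  \inner{w_j-w_i}{w_i}\ge0,\qquad i<j.
\]
Equivalently, each $w_i$ is the point of least norm in
$\conv\{w_i,\dots,w_N\}$.

\begin{lemma}\label{lem:chain}
If the interior of $K\subset\HH$ contains a projection chain of $N$ points
with pairwise distances greater than $2\delta$, then $\pp(K,\delta)\le1/N$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ so that $\BB(w_j,\eta)\subset K$ and the balls
$\BB(w_j,\delta+2\eta)$ are disjoint. If two nonempty closed convex sets have
Hausdorff distance at most $\epsilon$, adding the projection inequalities for
their least-norm points $x,x'$ gives
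\begin{equation}\label{eq:hausdorff}
  \norm{x-x'}^2\le\epsilon(\norm x+\norm{x'}).
\end{equation}
Since $\dim\HH=\infty$, we can thus perturb the $w_j$ to affinely independent
points $a_j$ such that the least-norm point of
$\Delta_j:=\conv\{a_j,\dots,a_N\}$ is within $\eta/2$ of $w_j$.

For small $\epsilon>0$, set
\[
  Q:=\Delta_1+\BB_\epsilon,\qquad g:=\tfrac14\dist(\cdot,Q)^2,\qquad
  \cT_j:=\{(x_j,\dots,x_N):\norm{x_i-a_i}<\epsilon\}.
\]
The function $g$ is convex with $\frac12$-Lipschitz gradient. Each $\cT_j$,
with its coordinate maps, is a flexible family: in \eqref{eq:flexible} take
$h_{i,m}=\rho e_{m+i}$ with $\rho$ small. By \eqref{eq:zeros}, the solution
set of $f_{A\Pi_t,W}$ for $t\in\cT_j$ is $M(t)\cap Q$, which contains
$\conv\{x_j,\dots,x_N\}$.

We claim that this solution set is within Hausdorff distance $O(\epsilon)$ of
$\Delta_j$, uniformly in $t$. Let $z=\sum_{i\ge j}\mu_ix_i\in Q$, with
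$\sum_i\mu_i=1$ and $\mu_i:=0$ for $i<j$. There is a probability vector $\mu'$
with $\norm{z-\sum_i\mu_i'a_i}\le\epsilon$. Affine independence gives a
constant $\kappa>0$, depending only on the $a_i$, such that
\[
  \kappa\norm{\mu-\mu'}_1\le\Bigl\lVert\sum_i(\mu_i-\mu_i')a_i\Bigr\rVert
  \le\epsilon+\epsilon\norm\mu_1\le\epsilon\bigl(2+\norm{\mu-\mu'}_1\bigr).
\]
Hence $\sum_{i<j}\mu_i'=O(\epsilon)$ and $\dist(z,\Delta_j)=O(\epsilon)$,
which proves the claim. By \eqref{eq:hausdorff}, we can fix $\epsilon$ so that
all objectives arising from $\cT_j$ lie in $\cC(\BB(w_j,\eta))\subset\cC(K)$.

Suppose that a method is $\delta$-accurate with probability greater than $p$
throughout $\cC(K)$. Starting from $\cB$, apply Lemma~\ref{lem:locking} to
$\cT_1,\dots,\cT_N$ in turn, with centers $w_1,\dots,w_N$. This is possible
because an open set compatible with $(x_j,\dots,x_N)\in\cT_j$ is compatible
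with $(x_{j+1},\dots,x_N)\in\cT_{j+1}$. Corollary~\ref{cor:counting} gives
$p\le1/N$.
\end{proof}

Long chains exist already in low dimension. For $d\ge1$, put
$\nu_d:=\min\{2,(d+1)/2\}$.

\begin{lemma}\label{lem:hilbert-curve}
There is an absolute constant $c_0>0$ such that, for all $d,k\ge1$ and $R>0$,
the set $E_d\cap\BB_{R/2}$ contains a projection chain of at least
$\frac12\,4^{k\nu_d}$ points with pairwise distances at least $c_0R\,4^{-k}$.
\end{lemma}

\begin{proof}
Hilbert's curve $h=(h_1,h_2)\colon[0,1]\to[0,1]^2$ maps each interval
$[i4^{-l},(i+1)4^{-l}]$, $l\ge0$, onto an axis-parallel square of side
$2^{-l}$~\cite{sagan1994}. Considering two adjacent intervals gives
$\norm{h(s)-h(s')}\le6|s-s'|^{1/2}$. Let $a(s)$ be $(0,0)$, $(h_1(s),0)$, or
$h(s)$, according as $d=1$, $d=2$, or $d\ge3$. Identify $E_3$ with $\R^3$ and
set
\[
  \zeta(s):=\frac{(1,a(s)/6)}{\norm{(1,a(s)/6)}},\qquad
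  \rho(s):=\frac R4(1+s),\qquad
  w(s):=\rho(s)\zeta(s)\in E_d\cap\BB_{R/2}.
\]
Projection onto the unit ball is nonexpansive, so
$\norm{\zeta(s)-\zeta(s')}^2\le|s-s'|$. For $s<s'$ it follows that
\[
  \inner{w(s')-w(s)}{w(s)}
  =\rho(s)\Bigl(\frac R4(s'-s)-\frac{\rho(s')}2\norm{\zeta(s')-\zeta(s)}^2\Bigr)
  \ge0.
\]
Every finite set of parameters, taken in increasing order, thus gives a
projection chain. The first coordinate of $\zeta$ is bounded away from zero,
so $a$ is a Lipschitz function of $\zeta$. Together with
\[
  \norm{w(s)-w(s')}^2
  =(\rho(s)-\rho(s'))^2+\rho(s)\rho(s')\norm{\zeta(s)-\zeta(s')}^2,
\]
this gives
$\norm{w(s)-w(s')}\ge c_0R\bigl(|s-s'|+\norm{a(s)-a(s')}\bigr)$.

It remains to choose parameters for which the last bracket is at least
$4^{-k}$. For $d=1$, take the multiples of $4^{-k}$. For $d\ge3$, take one
preimage of each point of $4^{-k}\mathbb Z^2\cap[0,1]^2$. For $d=2$, use every
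second interval of length $4^{-k}$. Its image under $h_1$ is an interval of
length $2^{-k}$, so it supplies $2^k$ parameters whose $h_1$-values are
$4^{-k}$-separated. This gives $\frac12\,8^k$ parameters in all.
\end{proof}

\begin{theorem}\label{thm:thin}
Let $K_{d,\tau}:=\{x\in\BB_R:\dist(x,E_d)\le\tau\}$. There are absolute
constants $c,C>0$ such that, for all $d\ge1$ and $0<2\tau\le\delta\le R$,
\[
  \pp_1(K_{d,\tau},\delta)=1,\qquad
  c\Bigl(\frac\delta R\Bigr)^{\nu_d}
  \le\pp(K_{d,\tau},\delta)\le
  C\Bigl(\frac\delta R\Bigr)^{\nu_d}.
\]
\end{theorem}

\begin{proof}
If $x_m\wto x$ in $K_{d,\tau}$, then $P_dx_m\to P_dx$ and
$\limsup_m\norm{x_m-x}\le2\tau$. Hence $\Sz(K_{d,\tau},2\delta)=1$, and
Theorem~\ref{thm:szlenk} gives the first assertion.

The set $E_d\cap\BB_{R/2}$ lies in the interior of $K_{d,\tau}$. Let $k\ge1$
be largest with $c_0R\,4^{-k}>2\delta$. Lemmas~\ref{lem:chain}
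and~\ref{lem:hilbert-curve} give
$\pp(K_{d,\tau},\delta)\le2\,(8\delta/(c_0R))^{\nu_d}$. If no such $k$ exists,
this bound exceeds one and is trivial.

For $d\ge3$, the lower bound follows from Theorem~\ref{thm:ball}. For $d=1$,
output a uniformly chosen point $k\delta e_1$ with $k\in\mathbb Z$ and
$|k|\le\lceil R/\delta\rceil$. One of these points is within $\delta$ of
$x^*$.

Let $d=2$. Choose $J$ uniformly from $\{1,\dots,\lceil R/\delta\rceil\}$, and
run the method of Lemma~\ref{lem:shell} with $a=(J-1)\delta$ and $b=J\delta$.
For the correct $J$, its outputs $X_n'$ have asymptotic error at most
$\sqrt{R\delta}$. Moreover, $x^*$ is then within $\delta$ of a point $z^*$ of
\[
  \mathcal N_J:=\bigl\{z\in\tfrac\delta2\mathbb Z^2\subset E_2:
  \bigl|\norm z-J\delta\bigr|\le2\delta\bigr\}.
\]
Thus $\limsup_n\norm{X_n'-z^*}\le2\sqrt{R\delta}$.

A circle meets a disc of radius $\varrho$ in an arc of length at most
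$2\pi\varrho$. Comparing areas of lattice cells, a disc of radius
$5\sqrt{R\delta}$ therefore contains $O(\sqrt{R/\delta})$ points of
$\mathcal N_J$. A greedy coloring of $\mathcal N_J$ with $O(\sqrt{R/\delta})$
colors then keeps points of equal color more than $5\sqrt{R\delta}$ apart.
Choose a color uniformly, and output a point of that color nearest to $X_n'$.
If $J$ is correct and the color is that of $z^*$, the output is eventually
$z^*$. This happens with probability at least $c(\delta/R)^{3/2}$.
\end{proof}

\section{Application to HalpernSGD}\label{sec:application}

Suppose that $x^*\in E_d$, which is the case $\tau=0$. Then $x^*$ is also the
least-norm minimizer of $f|_{E_d}$. By \cite[Corollary~7.1]{colao2026}, the
iteration \eqref{eq:halpern} in $E_d$ with coordinate central
differences~\cite{kiefer1952} converges to $x^*$ almost surely, for exact
values or independent centered noise of bounded variance. For example, one may
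eventually take $\alpha_n=n^{-1}$, $\varepsilon_n=n^{-9/10}$, and differencing
radius $n^{-1/5}$. No choice of estimator extends this conclusion to any
$\tau>0$.

\begin{corollary}\label{cor:halpern}
Consider \eqref{eq:halpern} with $u=0$, a starting point independent of $f$,
and arbitrary coefficient sequences. Suppose that each $G_n$ is computed by a
measurable, possibly randomized, rule from finitely many exact values of $f$.
For all $R,\tau,\epsilon>0$:
\begin{enumerate}
\item[(i)] there is a quadratic $f\in\cC_1(\BB_R)$ with
$\PP(X_n\to x^*)<\epsilon$;
\item[(ii)] there is $f\in\cC(K_{1,\tau})$ with $\PP(X_n\wto x^*)<\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:szlenk} to $\BB_R$ with $\delta$ small. For
(ii), choose $\delta\le R$ with $C\delta/R<\epsilon$, and decrease $\tau$ so
that $2\tau\le\delta$. On the event $X_n\wto x^*$, the method with outputs
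$P_1X_n$ is $\delta$-accurate. Apply Theorem~\ref{thm:thin} to that method.
\end{proof}

In particular, no such estimator satisfies the hypotheses of
\cite[Theorem~4.4]{colao2026} for every $f\in\cC(\BB_R)$. This includes
growing coordinate stencils, replications, and random directions as in
SPSA~\cite{spall1992}. Part (i) also covers exact directional derivatives and
exact line searches, since for a quadratic these are determined by three
function values.

\section{Comparison with related work}\label{sec:comparison}

We know of no earlier determination of $\pp$ or $\pp_1$. The nearest results
use a stronger oracle, concern one particular scheme, or fix the query budget.

\subsection{Colao--Foglia and Kassing--Weissmann--D\"oring}

Both \cite{colao2026} and \cite{kassing2025} obtain almost sure strong
selection in Hilbert space from stochastic gradients. The function-value
applications in \cite{colao2026} are finite-dimensional.
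Theorems~\ref{thm:ball} and~\ref{thm:thin} quantify what is lost when that
restriction is removed.

\subsection{Peixoto--Csillag--da Costa--Saporito}

The method of \cite{peixoto2025} uses directional derivatives in a separable
Hilbert space. Its bound on the expected optimality gap requires a minimizer
in the range of the square root of a chosen preconditioner. Our results
concern the iterates. They do not obstruct convergence of the values, which is
always achievable by Lemma~\ref{lem:minimizing}.

\subsection{Seidman and Aspri--Korolev--Scherzer}

Seidman~\cite{seidman1980} showed that least-squares projection for an
ill-posed linear equation can diverge with exact data. Aspri, Korolev, and
Scherzer~\cite{aspri2020} study this effect when the operator is known only
through input--output pairs. The operators $B_m$ in Lemma~\ref{lem:locking}
exploit a similar coupling to unexplored directions, but they act against all
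methods. The link between regularizability and the first Baire class goes back
to Vinokurov~\cite{vinokurov1971}. Here the category argument is iterated in
order to count disjoint events.

\subsection{Finite-budget lower bounds}

Oracle lower bounds in the tradition of
Nemirovski--Yudin~\cite{nemirovski1983} usually choose the instance after the
budget. Recent related work includes the bounds of Zhang, Zhang, Qi, and
Lin~\cite{zhang2026} for randomized methods with exact values in $\R^d$, and
those of Halikias, Hochstenbach, and Townsend~\cite{halikias2026} for
transpose-free linear algebra. Bounds for a finite budget do not exclude
convergence on each fixed instance. In our results one objective is fixed for
the whole infinite run. Sequential Gaussian conditioning under adaptive linear
information, used in Lemma~\ref{lem:continuity}, is a standard tool of
information-based complexity~\cite{traub1988}.

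\subsection{Pitt and Blum--Blum}

In inductive inference, Pitt~\cite{pitt1989} showed that success probabilities
have a discrete hierarchy with steps at $1/N$, matched by teams of $N$
deterministic learners. Our methods are teams in this sense, and
Lemma~\ref{lem:locking} is a topological relative of the locking argument of
Blum and Blum~\cite{blum1975}. What is added here is the realization of such an
argument with smooth convex objectives and exact real values, together with
the identification of $N$ in terms of Hilbert space geometry.

\subsection{Summary of settings and probabilities}

Table~\ref{tab:summary} collects the results.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Prior set for $x^*$ & Unique minimizer & Anchor selection & Reference\\
\midrule
$E_d$ & $1$ & $1$ & \cite{colao2026}\\
$K_{d,\tau}$, $0<2\tau\le\delta\le R$ & $1$
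  & $\asymp(\delta/R)^{\nu_d}$ & Theorem~\ref{thm:thin}\\
$\BB_R$ & $1/\lceil R^2/(4\delta^2)\rceil$
  & $1/\lceil R^2/(4\delta^2)\rceil$ & Theorem~\ref{thm:ball}\\
Bounded closed convex $K$ & $1/\Sz(K,2\delta)$
  & $\le1/\Sz(K,2\delta)$ & Theorem~\ref{thm:szlenk}\\
\bottomrule
\end{tabular}
\caption{Optimal worst-case probability of asymptotic accuracy $\delta$ from
function values. The last row assumes that the index is right-continuous at
$2\delta$.}
\label{tab:summary}
\end{table}

\section{Conclusion}\label{sec:conclusion}

In infinite dimension, function values can guarantee asymptotic accuracy
$\delta$ for the anchor-selected minimizer in a ball of radius $R$ with
probability $1/\lceil R^2/(4\delta^2)\rceil$, and no more. Two mechanisms
limit the probability. Weakly convergent sequences of candidate solutions,
counted by the Szlenk-type index, govern the case of a unique minimizer.
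Nested solution sets, counted by projection chains, obstruct selection even in
an arbitrarily thin neighborhood of a segment.

We have not determined $\pp_1(K,\delta)$ where the index fails to be
right-continuous, the sharp constants in Theorem~\ref{thm:thin}, or a formula
for $\pp(K,\delta)$ on a general convex set. The methods of
Section~\ref{sec:methods} establish attainability, and no efficiency is claimed
for them.

\appendix

\section{An auxiliary radius estimate}\label{app:radius}

The following estimate adapts the usual variance proof of Jung's theorem.

\begin{lemma}\label{lem:radius}
Let $z_1,\dots,z_k\in\HH$, and let $s_1,\dots,s_k$ lie in a real interval of
length $\ell$. If $\norm{z_i-z_j}^2\le|s_i-s_j|+\eta$ for all $i,j$, then the
radius $\varrho$ of the smallest ball containing the $z_i$ satisfies
$\varrho^2\le\ell/4+\eta/2$.
\end{lemma}

\begin{proof}
The center of that ball is a convex combination $\sum_i\mu_iz_i$ of the points
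on its boundary. With $\Psi(s):=\sum_{i:s_i\le s}\mu_i$, we obtain
\[
\begin{aligned}
  \varrho^2=\frac12\sum_{i,j}\mu_i\mu_j\norm{z_i-z_j}^2
  &\le\frac12\sum_{i,j}\mu_i\mu_j|s_i-s_j|+\frac\eta2\\
  &=\int_\R\Psi(s)\bigl(1-\Psi(s)\bigr)\,ds+\frac\eta2.
\end{aligned}
\]
The integrand is at most $1/4$ and vanishes outside the given interval.
\end{proof}

\end{document}
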